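# Approximate recovery of the hidden units of random two layer networks in polynomial time, at every temperature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how to recover the weights of the influence combination model of Freund and Haussler, now called the restricted Boltzmann machine, when only its $n$ input bits are observed. The weights are assumed to be independent, symmetric and sub-Gaussian with variance $\beta^2/n$, and the biases bounded. The number $m$ of hidden units is at most a constant times $n$, and $m$ and $\beta$ are known. Both constants are arbitrary, so hidden units may outnumber inputs and the temperature may be low.

For $n^{-c}\le\eta\le 1/2$, our algorithm runs in time $n^{O(\ln^2(1/\eta))}$. With probability $1-\eta$ it finds the weight vectors, up to order and sign, with mean squared error $\eta$. It also finds the total input of the hidden units on new examples, with mean error $\eta$. The time is polynomial for every fixed accuracy.

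The first part of the paper proves an interpolation inequality on the binary cube that needs no mixing assumption. The second part uses it to read the weights off the sixth order differences of a fitted model. Recovery of the weights extends to projection pursuit distributions with unknown smooth, nondegenerate ridge functions.

## 1. Introduction

Consider a source of vectors $x\in\{\pm1\}^n$ whose bits are correlated because many hidden causes act on them at once. Each cause has its own pattern of influence on the bits. We see the vectors but never the causes, and we would like to discover the patterns.

Freund and Haussler [FH94] modeled such a source by a two layer network, following Smolensky [Smo86], and proposed two ways of learning it. Gradient ascent on the likelihood costs time exponential in the number $m$ of hidden units and can stop at a local maximum. Their variant of projection pursuit [FSS84, Hub85] is fast, but it rests on an approximation that is valid only for small weights. They tested both methods by drawing examples from a network and trying to get its weights back, and they pointed out the lack of theory on the reliability of projection pursuit algorithms. Their appendix considers networks whose weights are chosen independently at random. We ask whether the weights of such a network can be recovered efficiently.

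Later guarantees mostly concern sparse networks. Bresler, Koehler and Moitra [BKM19] learn bounded degree networks with ferromagnetic weights, and show that with general signs the problem is as hard as learning sparse parities with noise. Extensions appear in [Goe19, BB20]. Goel, Klivans and Koehler [GKK20] allow general signs, at a cost governed by the $l_1$ norms of the weights. These results describe the distribution of the inputs rather than the hidden units. They also give no polynomial bound for dense random weights, whose $l_1$ norms have order $\sqrt n$.

Dense random networks are the standard object in statistical physics, where they are called bipartite spin glasses and are predicted to have a glassy phase when the weights are large [BGST18]. Training has been analyzed rigorously when $m$ stays bounded [XKZ25]. Chandrasekaran and Klivans [CK25] learn a spin glass at low temperature when every unit is observed. To our knowledge, no polynomial time recovery guarantee was available for dense binary networks with $m$ proportional to $n$.

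We give such a guarantee for every constant bound on $m/n$ and every constant weight scale $\beta$. The weights are random as described in the abstract, and the error is averaged over the hidden units. The exponent of the running time depends on the accuracy.

The algorithm trains a polynomial to predict each bit from the others. It then differentiates these predictors at a single example and decomposes the resulting tensor. It never evaluates a partition function and never samples from a model.

The main difficulty is to show that a good predictor has the right derivatives. Its error is small only on the data, and at low temperature we have no usable description of the data distribution. We overcome this with an inequality that bounds first differences in terms of values and second differences. Its constant depends neither on a mixing time nor on the degree of the polynomial.

Several ingredients are borrowed:

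- Predicting each bit from the rest is Besag's pseudolikelihood [Bes75]. It was combined with polynomial approximation for this model in [GKK20].
- Derivative tensors are used to identify feedforward networks in [JSA15, FVD21], where the input density is known or the function can be queried.
- Section 2.5 uses the cavity method [Tal11], and the second moment calculation in Section 2.7 is in the spirit of Chatterjee [Cha07].
- The tensor decomposition adapts ideas from [AGH+14, TS15, MSS16, SS17], as detailed in Appendix A.

## 2. The random combination model

### 2.1 Notation

For vectors and tensors, $\|\cdot\|$ is the square root of the sum of the squared entries. For matrices, $\|\cdot\|_{op}$ is the largest singular value and $\|\cdot\|_*$ is the sum of the singular values. For unit vectors we put $d(u,v)=\min(\|u-v\|,\|u+v\|)$.

For a function $\phi$ on the cube, $\partial_j\phi$ is half the difference between its values at $x_j=+1$ and $x_j=-1$. This function does not depend on $x_j$, so $\partial_j\partial_j=0$. The tensor of all $k$th order differences is $\nabla^k\phi$. The product rule is
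$$\partial_j(\phi\chi)=\phi\,\partial_j\chi+\chi\,\partial_j\phi-2x_j\,\partial_j\phi\,\partial_j\chi. \tag{2.1}$$

If the vectors $y_i$ are the rows of a matrix $Y$ and the $Z_i$ are tensors, then
$$\Big\|\sum_i y_i\otimes Z_i\Big\|^2\le\|Y\|_{op}^2\sum_i\|Z_i\|^2. \tag{2.2}$$
In particular, if all $\|y_i\|\le1$, the matrix with rows $y_i^{\otimes k}$ has operator norm at most $\|Y\|_{op}$.

Running times count operations on real numbers, with singular value decomposition treated as a polynomial time operation.

### 2.2 The model

Let $W$ be an $m\times n$ matrix with rows $w_1,\dots,w_m$, and write $t_i=w_i\cdot x$. We consider the projection pursuit distribution
$$p(x)\propto e^{F(x)},\qquad F(x)=b\cdot x+\sum_{i=1}^m f_i(t_i),\qquad x\in\{\pm1\}^n. \tag{2.3}$$
The *combination model* is the case $f_i(t)=\ln(1+e^{t+\theta_i})$. There, hidden unit $i$ is on with probability $\operatorname{logistic}(t_i+\theta_i)$ given $x$. The model of [FH94] has $b=0$.

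Fix any $B\ge2$. We make three assumptions.

**(A1)** $1\le m\le Bn$, $\;1/B\le\beta\le B$, and $|b_j|\le B$ for all $j$.

**(A2)** The weights $w_{ij}$ are independent and symmetrically distributed, with variance $\beta^2/n$. They satisfy $\mathbb E\exp(s\sqrt n\,w_{ij})\le\exp(B^2s^2/2)$ for all real $s$.

**(A3)** Each $f_i$ satisfies $|f_i'|\le B$ and
$$f_i''(t)=\int e^{\mathrm i\xi t}\nu_i(\xi)\,d\xi,\qquad |\nu_i(\xi)|\le Be^{-|\xi|}.$$
For a standard normal $G$ and all $\gamma>0$, it also satisfies $\Pr(|f_i^{(6)}(\beta G)|\le\gamma)\le B\gamma^{1/B}$.

The vector $b$ and the functions $f_i$ are fixed before $W$ is drawn, and the learner does not know them. The learner receives $m,\beta,B,\eta$ and independent examples from $p$. The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line. We always assume $n\ge C$.

**Theorem 2.2.1:** *Assume (A1)–(A3), and let $n^{-c}\le\eta\le1/2$. There is an algorithm that uses $n^{C\ln^2(1/\eta)}$ examples and time and outputs vectors $\hat w_1,\dots,\hat w_m$ with the following property. With probability at least $1-\eta$ over the weights, the examples and the algorithm, there are signs $s_i$ and an ordering of the output such that*
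$$\frac1m\sum_{i=1}^m\|s_i\hat w_i-w_i\|^2\le\eta. \tag{2.4}$$

**Theorem 2.2.2:** *For the combination model with (A1), (A2) and $|\theta_i|\le B$, the algorithm can output pairs $(\hat w_i,\hat\theta_i)$ that satisfy both (2.4) and*
$$\frac1m\sum_{i=1}^m E_{x\sim p}\big|s_i(\hat w_i\cdot x+\hat\theta_i)-(w_i\cdot x+\theta_i)\big|\le\eta. \tag{2.5}$$
*The range of $\eta$, the cost and the success probability are as in Theorem 2.2.1.*

### 2.3 Discussion of the model

We first check (A3) for the combination model. Let $f(\tau)=\ln(1+e^\tau)$, $\sigma=f'$ and $s=f''=\sigma(1-\sigma)$. The function $s$ is the logistic density, whose Fourier transform is $\pi\xi/\sinh(\pi\xi)$. This gives the bound on $\nu_i$. Differentiating, we get
$$f'''=s(1-2\sigma),\qquad f^{(6)}=s(1-30s+120s^2)=s-30(f''')^2. \tag{2.6}$$

The quadratic factor has two simple roots in $(0,1/4)$, so $f^{(6)}$ has four simple real zeros. Hence $|f^{(6)}(\tau)|\ge ce^{-|\tau|}\min(1,r)$, where $r$ is the distance from $\tau$ to the nearest zero. It follows that $\Pr(|f^{(6)}(\beta G+\theta_i)|\le\gamma)\le C\sqrt\gamma$. Thus (A3) holds after enlarging $B$.

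The signs in the theorems come from the identity $f(-\tau)=f(\tau)-\tau$. Negating a hidden unit changes $F$ only by an affine function. Negated weight vectors also appear in the experiments of [FH94].

The bound (2.5) does not follow from (2.4). The distribution may concentrate along a few directions, and then a short error vector can have a large dot product with a typical example.

### 2.4 Hidden units and high order differences

Put $\mu=n^{-2/5}$ and $u_i=w_i/\|w_i\|$, and let $U$ have rows $u_i$. Call $W$ *regular* if, for all $j$ and all $i\ne l$,
$$\|W\|_{op},\ \|U\|_{op}\le K,\qquad |w_{ij}|\le\mu,\qquad \big|\|w_i\|-\beta\big|\le\mu,\qquad |u_i\cdot u_l|\le\mu .$$
For a suitable $K=K(B)$, this has probability at least $1-1/n$. The operator norm bound is the standard estimate $O(\sqrt m+\sqrt n)$ for a matrix with independent centered sub-Gaussian entries [Ver18, Theorem 4.4.5]. The others follow from sub-Gaussian tails, Bernstein's inequality and a union bound.

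The weights are encoded in the tensors
$$T_k(x)=\sum_i f_i^{(k)}(t_i)\,w_i^{\otimes k}.$$

**Lemma 2.4.1:** *If $W$ is regular, then for every $x$ we have $\|\nabla^2F(x)\|_{op}\le C$, and $\|\nabla^kF(x)-T_k(x)\|\le C\mu\sqrt m$ for $k=3,6$.*

**Proof:** For real $\xi$ define a matrix $M$, with rows $M_i$, by
$$M_{ij}=w_{ij}\int_0^1\exp(-2\mathrm i\xi s x_jw_{ij})\,ds.$$
Then $|M_{ij}|\le|w_{ij}|$ and $|M_{ij}-w_{ij}|\le|\xi|w_{ij}^2$. The matrix $(w_{ij}^2)$ has row and column sums at most $K^2$, so $\|M\|_{op}\le K+|\xi|K^2$.

The function $e^{\mathrm i\xi t_i}$ is a product over coordinates, and $\partial_je^{\mathrm i\xi t_i}=\mathrm i\xi M_{ij}e^{\mathrm i\xi t_i}$. So for $k\ge2$, the entries of $\nabla^kF$ with distinct indices equal those of
$$\int\sum_i(\mathrm i\xi)^{k-2}\nu_i(\xi)e^{\mathrm i\xi t_i}M_i^{\otimes k}\,d\xi. \tag{2.7}$$
Its other entries are zero.

For $k=2$, the matrix (2.7) has operator norm at most $\int Be^{-|\xi|}\|M\|_{op}^2\,d\xi\le C$. Deleting the diagonal at most doubles the norm.

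For $k=3,6$, replacing $M$ by $W$ in (2.7) gives $T_k$. Make the replacement one factor at a time. Each difference has a factor $M_i-w_i$ of length at most $C|\xi|\mu$. Applying (2.2) to one of the other factors and integrating bounds the total change by $C\mu\sqrt m$.

Finally, the entries of $T_k$ with two specified indices equal form the tensor $\sum_if_i^{(k)}(t_i)\,(w_{ij}^2)_j\otimes w_i^{\otimes(k-2)}$. By (2.2), its norm is also at most $C\mu\sqrt m$. ∎

### 2.5 Typical sizes of the fields

The *field* on bit $j$ is $a_j=\partial_jF$. Given the other bits, $x_j$ has mean $\bar x_j=\tanh a_j$ and variance $V_j=1/\cosh^2a_j$.

We write $E$ for expectation over $x\sim p$ with $W$ fixed, and $\mathbb E$ for expectation over everything. The example $x$ depends on the weights. The next lemma lets us ignore its dependence on a few of them.

**Lemma 2.5.1:** *Let $W'$ be obtained from $W$ by setting one row, or at most seven columns, to zero. Let $\mathbb E'$ denote expectation when $x$ is drawn from the model with weights $W'$. Then for every function $Z(W,x)$,*
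$$\mathbb E|Z|\le C(\mathbb E'Z^2)^{1/2}.$$
*The same holds if some columns of $W$ were zero to begin with.*

**Proof:** Let $\Delta=F_W-F_{W'}$. We claim that for fixed $W'$ and $x$, the mean of $e^{8|\Delta|}$ over the deleted weights is at most $C$. For a row, this follows from $|\Delta|\le B|w_i\cdot x|$ and (A2).

For a set $S$ of columns, put $y_i=\sum_{j\in S}w_{ij}x_j$ and $t_i^S=t_i-y_i$. Since $|f_i''|\le2B$,
$$|\Delta|\le\Big|\sum_if_i'(t_i^S)y_i\Big|+B\sum_iy_i^2.$$
The $y_i$ are independent and sub-Gaussian with variance parameter $7B^2/n$. The first sum is therefore sub-Gaussian with bounded parameter. Also, the mean of $\exp(16B\sum_iy_i^2)$ is at most $(1-C/n)^{-m/2}\le C$. The Cauchy–Schwarz inequality proves the claim.

Write $\langle\cdot\rangle$ for the average over $x$ in the reduced model. Then $\mathbb E|Z|=\mathbb E'\big[|Z|e^\Delta/\langle e^\Delta\rangle\big]$. Apply Hölder's inequality with exponents $2,4,4$, and use $\langle e^\Delta\rangle^{-4}\le\langle e^{-4\Delta}\rangle$. ∎

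We need three consequences, for $r\ge1$ and $\gamma>0$:
$$(\mathbb E|t_i|^r)^{1/r}\le C\sqrt r,\qquad \mathbb E V_j^{-2}\le C, \tag{2.8}$$
$$\Pr\big(|f_i^{(6)}(t_i)|\le\gamma\big)\le C\Big(\gamma^{1/B}+\frac1{\gamma\sqrt n}\Big)^{1/2}. \tag{2.9}$$

For the first, delete row $i$, which makes $w_i$ independent of $x$. For the second, delete column $j$. Then $a_j=b_j+\partial_j\Delta$, so $\mathbb E'e^{8|a_j|}\le C$, and $V_j^{-2}\le e^{4|a_j|}$.

For (2.9), delete row $i$ again. For fixed $x$, the normal approximation in Wasserstein distance [Ros11, Section 3] says that the means of an $L$-Lipschitz function of $w_i\cdot x$ and of $\beta G$ differ by at most $CL/\sqrt n$. Apply this to $\min\big(1,(2-|f_i^{(6)}|/\gamma)_+\big)$, for which $L\le C/\gamma$, and use (A3).

Next we bound the differences of a sum of ridge functions. For a smooth function $g$ define
$$[g]_s=\sup_Y\big(\mathbb E|g^{(s)}(Y)|^{16}\big)^{1/16}.$$
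The supremum is over random variables with $(\mathbb E|Y|^r)^{1/r}\le K_0\sqrt r$ for all $r\ge1$, where $K_0=K_0(B)$ is a large enough constant.

**Lemma 2.5.2:** *Let $g_1,\dots,g_m$ be nonrandom smooth functions and let $\Phi(x)=\sum_ig_i(t_i)$. For $1\le s\le7$ and any indices $j_1,\dots,j_s$,*
$$\mathbb E(\partial_{j_1}\cdots\partial_{j_s}\Phi)^4\le Cm^2n^{-2s}\max_i[g_i]_s^4.$$

**Proof:** We may assume that the indices are distinct. Delete the set $S$ of these columns. The difference equals $\sum_iX_i$, where
$$X_i=\Big(\prod_{j\in S}w_{ij}\Big)\,2^{-s}\int_{[-1,1]^S}g_i^{(s)}\Big(t_i^S+\sum_{j\in S}w_{ij}z_j\Big)dz.$$

Under $\mathbb E'$, and given $W'$ and $x$, the $X_i$ are independent. They are also symmetric, because negating one of the weights $w_{ij}$ with $j\in S$ negates $X_i$. Khintchine's inequality gives
$$\mathbb E'\Big(\sum_iX_i\Big)^8\le C\,\mathbb E'\Big(\sum_iX_i^2\Big)^4\le Cm^3\sum_i\mathbb E'X_i^8.$$

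The first bound in (2.8) applies to $t_i^S$ in the reduced model. So for each $z$, the argument of $g_i^{(s)}$ is an allowed $Y$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E'X_i^8\le Cn^{-4s}[g_i]_s^8$. Now apply Lemma 2.5.1. ∎

### 2.6 Approximation by polynomials

**Lemma 2.6.1:** *For $0<\epsilon\le1/2$ there are real polynomials $P_i$ of degree at most $D=\lceil C\ln^2(1/\epsilon)\rceil$ with $[f_i-P_i]_s\le\epsilon$ for $1\le s\le7$. Their coefficients are at most $2B$ in absolute value.*

**Proof:** By (A3),
$$f_i(t)=f_i(0)+f_i'(0)t+\int\frac{e^{\mathrm i\xi t}-1-\mathrm i\xi t}{(\mathrm i\xi)^2}\,\nu_i(\xi)\,d\xi.$$
To define $P_i$, drop the constant term, restrict the integral to $|\xi|\le\Omega$, replace the exponential by its Taylor polynomial of degree $D$, and take the real part. The bound on the coefficients follows from $\int|\xi|^le^{-|\xi|}d\xi=2\,l!$.

Restricting the integral changes each of the first seven derivatives by at most $C(1+|t|)e^{-\Omega/2}$.

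Put $l=D+1-s$. The Taylor remainder changes the $s$th derivative by at most $C\Omega^5(\Omega|t|)^l/l!$. For an allowed $Y$, the $L^{16}$ norm of this expression is at most $C\Omega^5(4eK_0\Omega/\sqrt l)^l$.

Take $\Omega$ to be a large multiple of $\ln(1/\epsilon)$, and $D$ a large multiple of $\Omega^2$. ∎

### 2.7 An interpolation inequality

The next result holds for any distribution $p\propto e^F$ on the cube. The bound $L$ need not be small, which is why temperature plays no role in our analysis.

**Lemma 2.7.1:** *Suppose that $\|\nabla^2F(x)\|_{op}\le L$ for all $x$. Then for every function $\phi$,*
$$\sum_kE\big[V_k(\partial_k\phi)^2\big]\le 2(1+L)\,(\operatorname{Var}\phi)^{1/2}\big(E\|\nabla\phi\|^2+E\|\nabla^2\phi\|^2\big)^{1/2}.$$

**Proof:** Write $\phi_k=\partial_k\phi$, $\phi_{kl}=\partial_k\partial_l\phi$ and $J=\nabla^2F$. Conditioning on all bits but the $k$th shows that, for every $\chi$,
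$$E[(x_k-\bar x_k)\chi]=E[V_k\,\partial_k\chi]. \tag{2.10}$$
Let $H=\sum_k(x_k-\bar x_k)\phi_k$. By (2.10), $EH=0$ and $E[\phi H]$ is the left side of the lemma. It therefore suffices to bound $EH^2$.

The diagonal terms of $EH^2$ sum to at most $E\|\nabla\phi\|^2$. For $k\ne l$, equations (2.10) and (2.1) give
$$\begin{aligned}E[(x_k-\bar x_k)\phi_k(x_l-\bar x_l)\phi_l]={}&E[V_k\phi_k(x_l-\bar x_l)\phi_{kl}]\\&+2E[V_kx_k\phi_k\phi_{kl}\,\partial_k\bar x_l]\\&-E[V_k\phi_k\phi_l\,\partial_k\bar x_l].\end{aligned} \tag{2.11}$$
The functions $\tanh$ and $1/\cosh^2$ are 1-Lipschitz, so $|\partial_k\bar x_l|$ and $|\partial_lV_k|$ are at most $|J_{kl}|$.

By (2.10) in coordinate $l$, the first term of (2.11) equals $E[V_l\phi_{kl}\,\partial_l(V_k\phi_k)]$. Here
$$\partial_l(V_k\phi_k)=(V_k-2x_l\partial_lV_k)\phi_{kl}+\phi_k\,\partial_lV_k.$$
The factor in parentheses is the value of $V_k$ with bit $l$ flipped, so it lies in $[0,1]$. The first two terms of (2.11) thus total at most $E[\phi_{kl}^2+3|\phi_k\phi_{kl}J_{kl}|]$. Each row of $J$ has length at most $L$, so their sum over $k\ne l$ is at most
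$$E\big[\|\nabla^2\phi\|^2+3L\|\nabla\phi\|\,\|\nabla^2\phi\|\big].$$

For the third term, Taylor's theorem gives $|\partial_k\bar x_l-V_lJ_{kl}|\le J_{kl}^2$. The matrix $(J_{kl}^2)$ has row and column sums at most $L^2$. Hence the matrix $(\partial_k\bar x_l)$ has operator norm at most $L+L^2$, and the third terms sum to at most $(L+L^2)E\|\nabla\phi\|^2$.

Altogether, $EH^2\le4(1+L)^2(E\|\nabla\phi\|^2+E\|\nabla^2\phi\|^2)$. ∎

## 3. Learning the model from examples

### 3.1 Overview of the algorithm

The algorithm has the following stages.

- **Prediction.** For each $j$, fit a polynomial approximation to the field $a_j$ by penalized logistic regression.
- **Differentiation.** Draw one new example $x$. Assemble the fifth differences of the fitted fields into an estimate of $T_6(x)$.
- **Decomposition.** Extract $m$ directions from this tensor by the procedure of Appendix A.
- **Features.** For the combination model, evaluate the estimated tensors along these directions on further examples. Fit an affine function to each hidden unit.

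### 3.2 Predicting single bits

Let $1/n\le\epsilon\le1/2$, take $D$ from Lemma 2.6.1, and put $\zeta=m/n$. For a function $A$ define the convex penalty
$$R(A;x)=\zeta^{-2}\sum_{l=0}^6 n^{l}\sum_{k_1,\dots,k_l}\big(\partial_{k_1}\cdots\partial_{k_l}A(x)\big)^4.$$
For each $j$ we minimize the sample average of
$$\ln\cosh(\hat b+A(x))-x_j(\hat b+A(x))+\epsilon^2\zeta R(A;x). \tag{3.1}$$
Here $|\hat b|\le B$, and $A$ ranges over multilinear polynomials of degree at most $D$ that do not involve $x_j$ and have coefficients bounded by $n^{3D}$.

This is a convex problem with $n^{O(D)}$ variables. The loss and its Lipschitz constant are at most $n^{O(D)}$, so it can be minimized to within $\epsilon^2\zeta$ in time $n^{O(D)}$. Call the solution $(\hat b_j,A_j)$.

By Hoeffding's inequality and a net, $n^{O(D)}$ examples make all the sample averages uniformly accurate to within $\epsilon^2\zeta$, with probability at least $1-1/n$. Let $\mathcal G$ be the event that this happens and that $W$ is regular. Then $\Pr(\mathcal G)\ge1-2/n$. We write $\mathbb E_{\mathcal G}Z$ for $\mathbb E[1_{\mathcal G}Z]$.

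Without the penalty, the expected loss of a field $\hat a=\hat b+A$ exceeds that of the true field by $E\,\mathcal B_j(\hat a)$, where
$$\mathcal B_j(\hat a)=\ln\cosh\hat a-\ln\cosh a_j-\bar x_j(\hat a-a_j).$$
Since $\cosh(a+s)\le e^{|s|}\cosh a$, Taylor's formula gives
$$cV_j\min\big((\hat a-a_j)^2,1\big)\le\mathcal B_j(\hat a)\le\tfrac12(\hat a-a_j)^2. \tag{3.2}$$

We compare the solution with $\hat b=b_j$ and $A_j^*=\partial_j\sum_iP_i(t_i)$. For regular $W$ we have $|t_i|\le n$, so $|A_j^*|\le n^{3D}$ everywhere. Multilinear coefficients are bounded by the maximum absolute value, so $A_j^*$ is feasible.

Lemmas 2.5.2 and 2.6.1 give
$$\mathbb E(b_j+A_j^*-a_j)^2\le C\epsilon^2\zeta,\qquad\mathbb E R(A_j^*;x)\le C,\qquad\mathbb E R(a_j-b_j;x)\le C.$$
Both the excess loss and the penalty are nonnegative. Near optimality of the solution therefore yields
$$\mathbb E_{\mathcal G}\,\mathcal B_j(\hat b_j+A_j)\le C\epsilon^2\zeta,\qquad\mathbb E_{\mathcal G}R(A_j;x)\le C, \tag{3.3}$$
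where $x$ is a new example.

### 3.3 From predictions to differences

Let $\hat T_k(x)$ be the tensor with entries $\partial_{j_2}\cdots\partial_{j_k}A_{j_1}(x)$, averaged over the permutations of its indices.

**Lemma 3.3.1:** *For a new example $x$ and $k=3,6$,*
$$\mathbb E_{\mathcal G}\|\hat T_k(x)-T_k(x)\|^2\le Cm(\epsilon^c+\mu^2).$$

**Proof:** Put $\psi_j=(A_j-a_j+b_j)/\sqrt\zeta$. Choose indices $j,k_1,k_2,\dots$ independently and uniformly, include them in $\mathbb E_{\mathcal G}$, and let
$$Z_l=n^{l/2}\,\partial_{k_1}\cdots\partial_{k_l}\psi_j(x).$$
The bounds on $R(A_j;x)$ and $R(a_j-b_j;x)$ give
$$\mathbb E_{\mathcal G}Z_l^4\le C\qquad(0\le l\le6). \tag{3.4}$$
Define $N_0=\mathbb E_{\mathcal G}\operatorname{Var}\psi_j$, and $N_l=\mathbb E_{\mathcal G}Z_l^2$ for $l\ge1$.

We first bound $N_0$. The error in the fitted field is $\sqrt\zeta(\psi_j+\kappa_j)$, where $\kappa_j=(\hat b_j-b_j)/\sqrt\zeta$ does not depend on $x$. By (3.2), (3.3) and $\zeta\le B$,
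$$\mathbb E_{\mathcal G}\big[V_j\min((\psi_j+\kappa_j)^2,1)\big]\le C\epsilon^2.$$
With (2.8) and the Cauchy–Schwarz inequality, this gives $\mathbb E_{\mathcal G}\min(|\psi_j+\kappa_j|,1)\le C\epsilon$.

Let $Y=\psi_j(x)-\psi_j(x')$ for two independent examples. Then $\mathbb E_{\mathcal G}\min(|Y|,1)\le C\epsilon$ and $\mathbb E_{\mathcal G}Y^4\le C$. Since $Y^2\le\min(|Y|,1)(1+Y^2)$, a second use of Cauchy–Schwarz gives $N_0\le C\sqrt\epsilon$.

Now let $0\le l\le4$. On $\mathcal G$, Lemma 2.4.1 allows us to apply Lemma 2.7.1 to $Z_l$, viewed as a function of $x$. Averaging over everything else, we get
$$\mathbb E_{\mathcal G}\big[V_{k_{l+1}}Z_{l+1}^2\big]\le CN_l^{1/2}(N_{l+1}+N_{l+2})^{1/2}\le CN_l^{1/2}.$$
Hölder's inequality, (2.8) and (3.4) remove the weight:
$$N_{l+1}\le\big(\mathbb E_{\mathcal G}V_{k_{l+1}}Z_{l+1}^2\big)^{1/2}\big(\mathbb E V_{k_{l+1}}^{-2}\big)^{1/4}\big(\mathbb E_{\mathcal G}Z_{l+1}^4\big)^{1/4}\le CN_l^{1/4}.$$
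Hence $N_l\le C\epsilon^c$ for $l\le5$.

Before symmetrization, the expected squared distance on $\mathcal G$ from $\hat T_k$ to $\nabla^kF$ is exactly $n\zeta N_{k-1}=mN_{k-1}$. Symmetrization cannot increase it. Lemma 2.4.1 completes the proof. ∎

### 3.4 From differences to weights

**Proof of Theorem 2.2.1:** Let $c_0$ be a small constant and let $n^{-c_0}\le\gamma\le c_0$. Choose $\epsilon=\gamma^C$ so that Lemma 3.3.1 gives
$$\mathbb E_{\mathcal G}\|\hat T_k(x)-T_k(x)\|^2\le\gamma^9m\qquad(k=3,6). \tag{3.5}$$
For small enough $c_0$ this is possible with $\epsilon\ge1/n$, and we also have $\mu\le\gamma^8$.

Draw one example $x$. For regular $W$,
$$T_6(x)=\sum_ic_iu_i^{\otimes6},\qquad c_i=\|w_i\|^6f_i^{(6)}(t_i),\qquad|c_i|\le C.$$
By Markov's inequality, the probability that $\mathcal G$ holds and $\|\hat T_6-T_6\|>\gamma^4\sqrt m$ is at most $\gamma$.

Apply Theorem A.0.1 to $\hat T_6(x)$, obtaining unit vectors $v_1,\dots,v_m$. If a step of that procedure fails, take arbitrary unit vectors. By (2.9), the expected fraction of indices with $|c_i|<\gamma$, on $\mathcal G$, is at most $C\gamma^{1/(2B)}$. So for the best ordering of the output,
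$$\mathbb E_{\mathcal G}\frac1m\sum_id(v_i,u_i)^2\le\delta^2,\qquad\text{where }\delta=C\gamma^{1/(4B)}. \tag{3.6}$$

Output $\hat w_i=\beta v_i$. With the appropriate signs, $\|s_i\hat w_i-w_i\|\le\beta\,d(v_i,u_i)+\mu$. Take $\gamma=(\eta/C)^C$, which is allowed when $\eta\ge n^{-c}$. Markov's inequality then gives (2.4) with probability at least $1-\eta$.

Finally, $\ln(1/\epsilon)=O(\ln(1/\eta))$, so the total cost $n^{O(D)}$ is as claimed. ∎

### 3.5 Recovering the features

**Proof of Theorem 2.2.2:** We continue from (3.6). Every operation below commutes with reordering and negating the $v_i$. We may therefore suppose in the analysis that $\|v_i-u_i\|=d(v_i,u_i)$.

Form the matrix with rows $v_i$ and lower every singular value above $K$ to $K$. This is the Euclidean projection onto a convex set that contains $U$ when $W$ is regular, so the distance to $U$ does not grow. The new rows, which we still call $v_i$, have length at most 1.

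For a new example $x$ and $k=3,6$, put
$$y_{ik}(x)=\beta^{-k}\langle\hat T_k(x),v_i^{\otimes k}\rangle.$$
By (2.2), $\sum_i\langle\hat T_k-T_k,v_i^{\otimes k}\rangle^2\le K^2\|\hat T_k-T_k\|^2$. For $l\ne i$ we have $|u_l\cdot v_i|\le\mu+\|v_i-u_i\|$, and also $\sum_l(u_l\cdot v_i)^2\le K^2$. Since $k\ge3$, these two bounds imply
$$\big|\beta^{-k}\langle T_k,v_i^{\otimes k}\rangle-f_i^{(k)}(t_i)\big|\le C(\mu+\|v_i-u_i\|).$$
With $i$ uniformly random, (3.5) and (3.6) now give
$$\mathbb E_{\mathcal G}\big|y_{ik}-f_i^{(k)}(t_i)\big|\le C\delta. \tag{3.7}$$
Truncate each $y_{ik}$ to $[-1,1]$, an interval that contains the true value.

Let $\tau_i=t_i+\theta_i$. By (2.6), $s=f^{(6)}+30(f''')^2$ and $e^\tau=(s-f''')/(s+f''')$. Accordingly we put $\hat s_i=y_{i6}+30y_{i3}^2$ and
$$\hat\tau_i(x)=\ln\max(\hat s_i-y_{i3},\delta)-\ln\max(\hat s_i+y_{i3},\delta).$$

The true quantities $s\mp f'''$ are at least $ce^{-2|\tau_i|}$. So if both errors in (3.7) are at most $\sqrt\delta$ and $e^{2|\tau_i|}\le\delta^{-1/4}$, then $|\hat\tau_i-\tau_i|\le C\delta^{1/4}$. By (3.7) and (2.8), these conditions fail on $\mathcal G$ with probability at most $C\delta^{1/4}$. We always have $|\hat\tau_i|\le\ln(C/\delta)$, and $\mathbb E\tau_i^2\le C$. The Cauchy–Schwarz inequality gives
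$$\mathbb E_{\mathcal G}|\hat\tau_i-\tau_i|\le C\delta^{1/9}.$$

Finally, for each $i$, minimize the convex function
$$E\big|w\cdot x+\theta-\hat\tau_i(x)\big|+\|w-\beta v_i\|$$
over $\|w\|\le2B$ and $|\theta|\le B$. Using polynomially many new examples, we can solve all these problems to within $\delta$ with probability at least $1-1/n$. Add this event to $\mathcal G$, and call the solutions $(\hat w_i,\hat\theta_i)$.

The pair $(w_i,\theta_i)$ is feasible, and its expected objective value on $\mathcal G$ is at most $C\delta^{1/9}$. By the triangle inequality,
$$\mathbb E_{\mathcal G}\big[\,|\hat w_i\cdot x+\hat\theta_i-\tau_i|+\|\hat w_i-w_i\|\,\big]\le C\delta^{1/9}.$$
Since $\|\hat w_i-w_i\|\le4B$, the same bound holds for the squared error. Taking $\gamma=(\eta/C)^C$ and applying Markov's inequality proves (2.4) and (2.5). ∎

## 4. Limitations

The running time is polynomial for fixed $\eta$ and becomes $n^{O(\ln^2n)}$ at $\eta=n^{-c}$. We have not obtained time polynomial in both $n$ and $1/\eta$. The errors are averages, so a small fraction of the hidden units may be missed altogether.

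Theorem 2.2.2 recovers each feature as a function on the data. It does not determine the bias $\theta_i$ separately, and it does not imply that the learned network has high likelihood.

The constants in the exponent are far too large for practical use, and we report no experiments. It remains open whether a local method such as gradient ascent achieves a similar guarantee.

## Appendix A. Decomposing a tensor with large total error

For fixed accuracy, the error in $\hat T_6$ may have norm of order $\sqrt m$, while each component has bounded norm. The error can therefore erase some components and imitate others. We show that it can do so for only a small fraction of them. In this appendix $C$ depends only on $K$.

**Theorem A.0.1:** *Fix $K$, and let $1/n\le\gamma\le\gamma_0(K)$ and $m\le Kn$. Let $u_1,\dots,u_m\in R^n$ be unit vectors with $|u_i\cdot u_l|\le\gamma^8$ for $i\ne l$, forming a matrix of operator norm at most $K$. Let $|c_i|\le K$ and $T^*=\sum_ic_iu_i^{\otimes6}$.*

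*Given $m,K,\gamma$ and a symmetric tensor $T$ with $\|T-T^*\|\le\gamma^4\sqrt m$, a randomized polynomial time algorithm finds unit vectors $v_1,\dots,v_m$ such that, with probability at least $1-1/n$ and after reordering,*
$$\sum_id(v_i,u_i)^2\le C\gamma m+2\,\#\{i:|c_i|<\gamma\}.$$

We first build a long list of candidates. This step uses random contraction [MSS16], spectral truncation [SS17] and the tensor power method [AGH+14]. We then shorten the list by $l_1$ minimization, an approach related to [TS15].

For a symmetric tensor $T$ of order three on $R^N$, let $T[z]$ be the matrix obtained by contracting one index with $z$.

**Lemma A.0.2:** *There is an absolute constant $\epsilon_0>0$ with the following property. Given such a $T$, a number $\tau>0$ and $0<\rho<1/2$, one can compute a list of unit vectors in time polynomial in $N$ and $\ln(1/\rho)$. If a unit vector $z$ satisfies*
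$$\|T[z]-\lambda zz^T\|\le\epsilon|\lambda|,\qquad\tau\le|\lambda|\le2\tau,\qquad\epsilon\le\epsilon_0,$$
*then with probability at least $1-e^{-N}$ the list contains a vector $\hat z$ with $d(\hat z,z)\le40\epsilon+\rho$.*

**Proof:** Scale so that $\tau=1$. Negating $z$ if necessary, assume $1\le\lambda\le2$.

*Truncation.* Let $M$ be the linear map $y\mapsto T[y]$. Let $Q'$ and $R'$ project onto its right and left singular spaces for the singular values above 4, so that $MQ'=R'M$. Since $T$ is symmetric, $M^T(zz^T)=T[z]z$, which is within $\epsilon\lambda$ of $\lambda z$. Therefore
$$4\|Q'z\|\le\|R'Mz\|\le\lambda\|R'(zz^T)\|+\epsilon\lambda,$$
$$4\|R'(zz^T)\|\le\|Q'M^T(zz^T)\|\le\lambda\|Q'z\|+\epsilon\lambda.$$
Adding these gives $\|Q'z\|+\|R'(zz^T)\|\le2\epsilon$. The first line then gives $\|T[Q'z]\|\le6\epsilon$.

Put $Q=I-Q'$ and define a symmetric tensor $S$ by $S[y]=Q\,T[Qy]\,Q$. The estimates above show that
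$$\|S[y]\|\le4\|y\|\ \text{ for all }y,\qquad\|S[z]-\lambda zz^T\|\le16\epsilon. \tag{A.1}$$

*Random start.* Let $g$ be a standard Gaussian vector. For symmetric $N\times N$ matrices $S_j$,
$$\mathbb E\Big\|\sum_jg_jS_j\Big\|_{op}\le\Big(2\ln(2N)\,\Big\|\sum_jS_j^2\Big\|_{op}\Big)^{1/2}$$
by [Tro15, Theorem 4.1.1]. For the slices $S_j$ of $S$, symmetry gives $y^T(\sum_jS_j^2)y=\|S[y]\|^2$. Thus $\mathbb E\|S[g]\|_{op}\le L$, where $L=4\sqrt{2\ln(2N)}$.

Write $g=sz+g'$ with $g'$ orthogonal to $z$. Jensen's inequality gives $\mathbb E\|S[g']\|_{op}\le L$. Since $s$ and $g'$ are independent, with probability $N^{-O(1)}$ we have both $\|S[g']\|_{op}\le2L$ and $s\ge2000L$.

In that case $S[g]/s$ is within $16\epsilon+10^{-3}$ of $\lambda zz^T$ in operator norm. For small $\epsilon_0$, its top eigenvector $y$ satisfies $d(y,z)\le1/100$.

*Refinement.* Repeatedly replace $y$ by $S[y]y/\|S[y]y\|$. This map is even, so we may write $y=z+h$ with $\|h\|\le1/100$. We have
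$$S[y]y=S[z](z+2h)+S[h]h.$$
By (A.1), this is within $17\epsilon+4\|h\|^2$ of $\lambda(1+2z\cdot h)z$, and $\lambda(1+2z\cdot h)\ge0.98$. The new error is therefore at most $35\epsilon+\|h\|/10$. After $O(\ln(1/\rho))$ steps it is at most $40\epsilon+\rho$.

Repeat the random start and the refinement $N^{O(1)}$ times, and list all the results. ∎

**Proof of Theorem A.0.1:** Put $\rho=\gamma^4$.

*Building the list.* View $T$ as a tensor of order three on $R^{n^2}$. Put $z_i=u_i\otimes u_i$ and $\delta_i=\|T[z_i]-c_iz_iz_i^T\|$. By (2.2),
$$\sum_i\|(T-T^*)[z_i]\|^2\le K^2\rho^2m,\qquad\|T^*[z_i]-c_iz_iz_i^T\|^2\le C\sum_{l\ne i}(u_i\cdot u_l)^4\le C\rho^4.$$
Hence $\sum_i\delta_i\le C\rho m$.

Run Lemma A.0.2 for every power of two $\tau\in[\rho/2,K]$. Regard each output as an $n\times n$ matrix and take its leading left singular vector. This gives a list $\mathcal L$ of unit vectors in $R^n$.

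Call $i$ *good* if $|c_i|\ge\max(\rho,\delta_i/\epsilon_0)$. With probability at least $1-1/n$, every good $i$ has some $v_i^*\in\mathcal L$ with $|c_i|\,d(v_i^*,u_i)\le C(\delta_i+\rho)$. Every other index has $|c_i|\le C(\delta_i+\rho)$.

*Weighting the list.* Now view tensors of order six as $n^3\times n^3$ matrices. For unit vectors, $\|v^{\otimes6}-u^{\otimes6}\|_*\le6\,d(u,v)$. It follows that
$$\Big\|\sum_{i\text{ good}}c_i(v_i^*)^{\otimes6}-T^*\Big\|_*\le C\rho m. \tag{A.2}$$

Let $T'$ be the best rank $m$ approximation to $T$. Then $\|T'-T^*\|\le2\rho\sqrt m$. This difference has rank at most $2m$, so $\|T'-T^*\|_*\le3\rho m$.

Solve, to accuracy $\rho m$, the convex problem
$$\text{minimize }\sum_{v\in\mathcal L}|\lambda_v|\quad\text{subject to}\quad\Big\|\sum_v\lambda_vv^{\otimes6}-T'\Big\|_*\le C_1\rho m.$$
For a large enough constant $C_1$, the combination in (A.2) is strictly feasible. So the solution satisfies $\sum_v|\lambda_v|\le\sum_i|c_i|+\rho m\le Cm$.

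For any choice of signs, the matrix $\sum_i\pm u_i^{\otimes6}$ has operator norm at most $K^2$. Take its inner product with $\sum_v\lambda_vv^{\otimes6}-T^*$, and use $|\langle T^*,u_i^{\otimes6}\rangle-c_i|\le C\rho$. This gives
$$\sum_i\Big|\sum_v\lambda_v(u_i\cdot v)^6-c_i\Big|\le C\rho m. \tag{A.3}$$

*The weight lies near the true directions.* Fix a unit vector $v$. At most $K^2/\rho$ indices have $(u_i\cdot v)^2\ge\rho$, and the Gram matrix of those $u_i$ has operator norm at most $1+K^2\rho$. The remaining indices contribute at most $K^2\rho$ to $\sum_i(u_i\cdot v)^4$. So this sum is at most $1+2K^2\rho$.

Writing $d(v)=\min_id(v,u_i)$, we conclude that
$$\sum_i(u_i\cdot v)^6\le(1+C\rho)\big(1-d(v)^2/2\big).$$
Combining this with (A.3) and the bound on $\sum_v|\lambda_v|$ yields
$$\sum_v|\lambda_v|\,d(v)^2\le C\rho m. \tag{A.4}$$

We also have, for every $v$,
$$\sum_{i:\,d(v,u_i)>\gamma}(u_i\cdot v)^6\le C\big(d(v)^2/\gamma^2+\rho\big). \tag{A.5}$$
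If $d(v)>\gamma$, this holds because the whole sum is at most 2. Otherwise the nearest index is omitted, and the others contribute at most $K^2(d(v)+\rho^2)^4$.

Let $\Lambda_i$ be the sum of $|\lambda_v|$ over the $v$ with $d(v,u_i)\le\gamma$. By (A.3)–(A.5),
$$\sum_i(|c_i|-\Lambda_i)_+\le C\rho m/\gamma^2=C\gamma^2m.$$
Therefore all but $C\gamma m$ of the indices with $|c_i|\ge\gamma$ have $\Lambda_i\ge\gamma/2$.

*Selecting the output.* Call $v\in\mathcal L$ *heavy* if the sum of $|\lambda_{v'}|$ over the $v'$ with $d(v,v')\le2\gamma$ is at least $\gamma/2$. Greedily select a maximal family of heavy vectors with pairwise distances above $6\gamma$.

Consider the selected vectors with $d(v)>3\gamma$. Their balls of radius $2\gamma$ are disjoint and contain only points with $d(v')>\gamma$. By (A.4), there are at most $C\rho m/\gamma^3=C\gamma m$ of them. Each $u_i$ has at most one selected vector within distance $3\gamma$. So at most $m+C\gamma m$ vectors are selected.

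If $\Lambda_i\ge\gamma/2$, then any member of $\mathcal L$ within $\gamma$ of $u_i$ is heavy. By maximality, some selected vector lies within $7\gamma$ of $u_i$. Different indices receive different vectors, because $d(u_i,u_l)\ge1>14\gamma$.

Delete selected vectors, or add arbitrary unit vectors, to obtain exactly $m$. This loses at most $C\gamma m$ further matches. Each matched index contributes at most $49\gamma^2$ to $\sum_id(v_i,u_i)^2$, and every other index contributes at most 2. ∎
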